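\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{algorithm,algorithmic}

\newcommand{\g}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}[1]{\mathbf{1}_{#1}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\gn}[1]{\|#1\|_{\mathcal N}}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{\bf Exact global optimization for high-dimensional\\ switching linear regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Branch-and-bound is known to solve least squares switching regression to any positive tolerance, at a cost exponential in the dimension $d$. This paper gives a branch-and-bound algorithm that returns an exact global minimizer on every data set, and bounds its running time on random data. Consider a fixed number of modes, polynomially many Gaussian regressors, Gaussian noise of level $\sigma$ and parameter vectors $\Delta$ apart. With high probability, the time is a polynomial multiplied by a factor that is exponential only in $d\sigma^2/\Delta^2$, up to logarithms. In particular, with coefficients of order one and any fixed noise level, the exact optimum is found and certified in polynomial time, although the modes overlap. On the same data, the existing box-splitting algorithm needs exponentially many iterations to certify any positive lower bound.
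\end{abstract}

\section{Introduction}

Switching linear regression asks for $n$ linear models that together fit $N$ points in dimension $d$, without knowing which model produced which point. Its least squares version is NP-hard already for $n=2$ \cite{Lauer16}. Lauer \cite[Theorem~1]{Lauer18} proved that a branch-and-bound search over a box of parameters reaches any relative optimality gap $TOL>0$ in finitely many iterations, provided that the optimal cost is positive. That paper targets small dimensions, notes that the worst case is exponential in $nd$, and leaves open the complexity of global optimization on random data.

Other guarantees are of three kinds. First, the optimum can be found by enumerating $O(N^{2dn(n-1)})$ classifications \cite{Lauer16} or by branching on the labels \cite{Carbonneau12}, with no bound polynomial in $d$. Second, for Gaussian regressors the true parameters can be estimated in time polynomial in $d$ \cite{Li18,DK20}, and recent work also obtains a polynomial dependence on $n$ \cite{MLR26}. These estimators do not return the minimizer of the cost on noisy data, and neither they nor the local analyses of alternating minimization \cite{Ghosh22} certify global optimality. Third, convex relaxations certify the {\em planted} classification of well separated data, for regression \cite{Hand16} and for $k$-means \cite{Awasthi15,Iguchi17}. But regression hyperplanes intersect, so that with noise many points are better fitted by a wrong mode. To our knowledge, no exact method was known to run in time polynomial in $d$ in this situation.

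\paragraph*{Contribution}
We strengthen Theorem~1 of \cite{Lauer18} as follows. On every data set, our algorithm terminates for every $TOL\geq0$, including $TOL=0$, with no initial box and no condition on the optimal cost (Theorem~\ref{thm:exact}). The main result, Theorem~\ref{thm:main}, bounds its running time. Let $n$ be fixed, the regressors and the noise be Gaussian, $N\geq d^{6n}$ and $\sigma/\Delta\leq(\log N)^{-5}$, where $\sigma$ is the noise level and $\Delta$ the separation of the true parameters. Then, with probability tending to one, the exact optimum is computed and certified in time
\[
N^{C}\exp\Big(C\nu\sqrt{\log N}\,\log(\nu+\log N)\Big),\qquad \nu=\frac{d\sigma^2}{\Delta^2}.
\]
Moreover, a relative gap of order $d^3(\log N)^8/N^2$ is certified in polynomial time whatever the value of $\nu$. If the parameters are drawn from a cube, as in the experiments of \cite{Lauer18}, then $\nu$ is bounded for every fixed $\sigma$ and the time is polynomial. The algorithm of \cite{Lauer18} then needs at least $2^{\lfloor d/2\rfloor}$ iterations for any $TOL<1$ (Proposition~\ref{prop:boxes}).

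Several ingredients are borrowed. The initial guess comes from the algebraic method of \cite{Vidal03}, and its certification is a simple form of certifiable anti-concentration \cite{KKK19,RY20}. It is refined with $k$-LinReg steps \cite{Lauer13}, and points of constant classification are set aside as in \cite{Lauer18}. The lower bounds are of Lov\'asz--Schrijver type \cite{LS91}. Bounding a best-first tree by a number of knapsack solutions is an idea of Dey, Dubey and Molinaro \cite{Dey21}, developed in \cite{Borst21}. The main new steps are Lemma~\ref{lem:iso}, an isolation lemma in the spirit of \cite{BV06} for many nonlinearly coupled labels at once, and Lemma~\ref{lem:tight}, which turns it into a bound on the relaxation around the unknown optimum.

\paragraph*{Paper organization}
Section~\ref{sec:general} outlines the algorithm. Section~\ref{sec:switched} details it and proves its correctness on arbitrary data. Section~\ref{sec:average} bounds its running time on random data.

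\paragraph*{Notation}
We set $\Q=\{1,\dots,n\}$ with $n\geq2$, and $L=\log N$. Vectors and matrices are in bold, with the Euclidean and spectral norms. As an exception, for $\g w=(\g w_1,\dots,\g w_n)\in\R^{nd}$ we let $\|\g w\|=\max_j\|\g w_j\|$. The matrix $\g X_S$ has rows $\g x_i^T$, $i\in S$. For a polynomial $p$, $\gn{p}^2$ is the mean of $p^2$ under the standard Gaussian law. Time is counted in operations on real numbers, and eigenvalues are regarded as computable in polynomial time (safe bounds within a factor of two would suffice).

\section{General approach}
\label{sec:general}

Given data $(\g x_i,y_i)\in\R^d\times\R$, $i=1,\dots,N$, let $e_i(\g w_j)=y_i-\g w_j^T\g x_i$. For a classification $\g q\in\Q^N$, define
\[
J(\g w,\g q)=\sum_{i=1}^Ne_i(\g w_{q_i})^2,\qquad J(\g w)=\min_{\g q}J(\g w,\g q),\qquad E(\g q)=\min_{\g w}J(\g w,\g q).
\]
The problem is to attain $J^*=\min_{\g w\in\R^{nd}}J(\g w)=\min_{\g q}E(\g q)$.

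Let $b_i(\g w)=\min_j|e_i(\g w_j)|$ and let $q_i(\g w)$ be a mode attaining this minimum; the rule for breaking ties plays no role. Let $\gamma_i(\g w)$ be the difference between the two smallest of the $|e_i(\g w_j)|$. We call $(\g c,r)$ an {\em enclosure} if every global minimizer satisfies $\|\g w-\g c\|\leq r$ after a permutation of its modes.

Algorithm~\ref{alg} never splits the parameter space. It shrinks a single enclosure until few points have an undecided mode, and then branches on these points.

\begin{algorithm}[h]
\caption{Exact switching regression.\label{alg}}
\begin{algorithmic}
\REQUIRE The data, $n$ and $TOL\geq0$.
\STATE {\bf Enclose:} compute $(\g c,r)$ as in Sect.~\ref{sec:init}.
\STATE {\bf Contract:} $\lceil2\log_2N\rceil$ times, compute $(\g c^+,r^+)$ by \eqref{eq:update} and adopt it if $r^+<r$.
\STATE If $2nNr^2\leq TOL\cdot J(\g c)$, {\bf return} $\g c$.
\STATE Initialize a list of nodes with the root (Sect.~\ref{sec:lb}).
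\LOOP
\STATE Remove from the list a node $v$ with smallest lower bound $\underline J(v)$.
\STATE If $v$ is a complete classification, {\bf return} its least squares fit.
\STATE {\bf Branch:} add the children of $v$ to the list and compute their lower bounds.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

There are two safeguards. If $J(\g c)=0$ at some point, $\g c$ is returned. If a test of Sect.~\ref{sec:init} fails or a matrix to be inverted is singular, $E$ is minimized by exhaustive search.

\section{Switching linear regression on arbitrary data}
\label{sec:switched}

\subsection{Initial enclosure}
\label{sec:init}

Let $\hat p$ minimize $\sum_ip(\g x_i,y_i)^2$ among the polynomials of total degree $n$ in which $y^n$ has coefficient one. This is a linear least squares problem. Each data point gives a candidate $-\nabla_{\g x}\hat p(\g x_i,y_i)/\partial_y\hat p(\g x_i,y_i)$, set to $\g0$ if undefined. The initial guess $\g c$ is the $n$-tuple of candidates with the smallest cost $J$.

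To certify it, we use the condition
\begin{equation}\label{eq:test}
\sum_{i=1}^Np(\g x_i)^2\leq2N\gn{p}^2\quad\text{for all $p$ of degree at most $2n$},
\end{equation}
and the number
\[
\mu(\g q)=\min_{k\in\Q}\ \min\Big\{\frac1N\sum_{i:q_i=k}p(\g x_i)^2:\ \deg p\leq n,\ \gn p=1\Big\}.
\]
Both are eigenvalue computations of size $O(d^{2n})$ in the Hermite basis.

\begin{lemma}\label{lem:enclose}
Suppose that \eqref{eq:test} holds and $\mu(\g q)>0$. For all $\g c,\g w\in\R^{nd}$ and $k\in\Q$,
\[
\min_j\|\g w_j-\g c_k\|\leq\frac{(16n)^n}{\mu(\g q)\sqrt N}\Big(\sqrt{J(\g w)}+\sqrt{J(\g c,\g q)}\Big).
\]
\end{lemma}
\begin{proof}
Assume that the left-hand side is positive, and let $\g u_j$ be the unit vector along $\g w_j-\g c_k$. A standard Gaussian $g$ has $\E\log g^2>-\log4$, so Jensen's inequality gives $\gn{\prod_j\g u_j^T\g x}^2\geq4^{-n}$. Since $\prod_jt_j^2\leq\min_j|t_j|\max_j|t_j|^{2n-1}$, the Cauchy--Schwarz inequality yields
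\[
4^{-n}\mu(\g q)N\leq\Big(\sum_{i:q_i=k}\min_j(\g u_j^T\g x_i)^2\Big)^{1/2}\Big(\sum_{i,j}(\g u_j^T\g x_i)^{4n-2}\Big)^{1/2}.
\]
By \eqref{eq:test}, the last sum is at most $2nN(4n-3)!!\leq N(4n)^{2n}$. To conclude, use
$\min_j\|\g w_j-\g c_k\|\cdot\min_j|\g u_j^T\g x_i|\leq b_i(\g w)+|e_i(\g c_k)|$ and the triangle inequality.
\end{proof}

The algorithm tests \eqref{eq:test} and $\mu(\g q(\g c))>0$, sets $r=2(16n)^n\sqrt{J(\g c)/N}/\mu(\g q(\g c))$, and tests that the $\g c_k$ are more than $2r$ apart. If so, each $\g c_k$ is within $r$ of a different mode of any global minimizer, and $(\g c,r)$ is an enclosure.

\subsection{Contraction of the enclosure}

Let $\tilde{\g x}_i=(1,\g x_i)$ and
\[
\g f_j(\g w)=\sum_{i:q_i(\g w)=j}e_i(\g w_j)\g x_i,\qquad \g G_j(\g w)=\sum_{i:q_i(\g w)=j}\g x_i\g x_i^T,
\]
\[
R(\g c,r)=3(n+2)\,r\left(\Big\|\sum_{i=1}^N\frac{b_i(\g c)+rL}{\gamma_i(\g c)+r}\,\tilde{\g x}_i\tilde{\g x}_i^T\Big\|+\frac{2N}L\right).
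\]

\begin{lemma}\label{lem:contract}
If \eqref{eq:test} holds, $r>0$ and $\|\g w-\g c\|\leq r$, then for all $j$,
\[
\|\g f_j(\g w)-\g f_j(\g c)+\g G_j(\g c)(\g w_j-\g c_j)\|\leq R(\g c,r).
\]
\end{lemma}
\begin{proof}
The vector on the left is $\sum_{i\in T}\pm e_i(\g w_j)\g x_i$, where $T$ contains the $i$ for which exactly one of $q_i(\g w)$ and $q_i(\g c)$ equals $j$. Fix a unit vector $\g u$. Let $Y_i$ be the largest of the $n+2$ numbers $1$, $|\g u^T\g x_i|$ and $|(\g w_k-\g c_k)^T\g x_i|/r$, $k\in\Q$. Write $b_i,\gamma_i$ for their values at $\g c$. For $i\in T$, we have $|e_i(\g w_j)|\leq b_i+rY_i$ and $\gamma_i\leq2rY_i$. Using $Y_i^2\leq L+Y_i^4/L$,
\[
|e_i(\g w_j)\g u^T\g x_i|\leq(b_i+rL)Y_i+\frac{rY_i^4}L\leq3r\,\frac{b_i+rL}{\gamma_i+r}\,Y_i^2+\frac{rY_i^4}L .
\]
Sum over $i$ and bound each maximum by a sum. Each of the $n+2$ numbers is of the form $|\g a^T\tilde{\g x}_i|$ with $\|\g a\|\leq1$, and \eqref{eq:test} gives $\sum_iY_i^4\leq6(n+2)N$.
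\end{proof}

A global minimizer is a least squares fit of its own classification, so it satisfies $\g f_j(\g w)=\g0$. Hence, if $(\g c,r)$ is an enclosure, so is
\begin{equation}\label{eq:update}
\g c_j^+=\g c_j+\g G_j(\g c)^{-1}\g f_j(\g c),\qquad r^+=R(\g c,r)\max_j\|\g G_j(\g c)^{-1}\|.
\end{equation}

\subsection{Lower bounds}
\label{sec:lb}

Given the final enclosure, let $\Q_i=\{j:|e_i(\g c_j)|\leq b_i(\g c)+2r\|\g x_i\|\}$. A classification is {\em admissible} if $q_i\in\Q_i$ for all $i$. This is the case of $\g q(\g w)$ whenever $\|\g w-\g c\|\leq r$, so some optimal classification is admissible.

Let $I_j=\{i:\Q_i=\{j\}\}$ and let $I_0$ contain the other, undecided, points. Let $\g H_j=\g X_{I_j}^T\g X_{I_j}$, let $\hat{\g w}_j$ be the least squares fit on $I_j$, and let $E_0$ be the total cost of these fits. For admissible $\g q$, put
\[
\hat e_{ij}=e_i(\hat{\g w}_j),\qquad\g g_j=\sum_{i\in I_0:q_i=j}\hat e_{ij}\g x_i,\qquad
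\underline E(\g q)=E_0+\sum_{i\in I_0}\hat e_{iq_i}^2-\sum_j\g g_j^T\g H_j^{-1}\g g_j .
\]

\begin{lemma}\label{lem:quad}
For admissible $\g q$, $\ 0\leq E(\g q)-\underline E(\g q)\leq\sum_{i\in I_0}(\g x_i^T\g H_{q_i}^{-1}\g g_{q_i})^2$.
\end{lemma}
\begin{proof}
We have
\[
J(\hat{\g w}+\g u,\g q)=E_0+\sum_{i\in I_0}\hat e_{iq_i}^2+\sum_j(\g u_j^T\g H_j\g u_j-2\g g_j^T\g u_j)+\sum_{i\in I_0}(\g x_i^T\g u_{q_i})^2 .
\]
Without the last sum, the minimum is $\underline E(\g q)$ and is attained at $\g u_j=\g H_j^{-1}\g g_j$.
\end{proof}

We relax the indicators $\I{q_i=j}$, $i\in I_0$, into vectors $\g s_{ij}$ such that, for a unit vector $\g s_0$,
\begin{equation}\label{eq:sdp}
\sum_j\g s_{ij}=\g s_0,\qquad\g s_{ij}=\g0\ \ (j\notin\Q_i),\qquad\g s_{ij}^T\g s_{ik}=0\ \ (j\neq k),\qquad\g s_{ij}^T\g s_{lk}\geq0 .
\end{equation}
Write $\pi_{ij}=\|\g s_{ij}\|^2=\g s_{ij}^T\g s_0$, so that $\sum_j\pi_{ij}=1$. With $M^j_{il}=\g x_i^T\g H_j^{-1}\g x_l$ and $i,l$ ranging over $I_0$, the relaxed cost is
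\[
\Phi(\g s)=E_0+\sum_{i,j}(1-M^j_{ii})\hat e_{ij}^2\pi_{ij}-\Psi(\g s),\qquad
\Psi(\g s)=\sum_j\sum_{i\neq l}M^j_{il}\,\hat e_{ij}\hat e_{lj}\,\g s_{ij}^T\g s_{lj}.
\]
It equals $\underline E(\g q)$ when $\g s_{ij}=\I{q_i=j}\g s_0$.

A {\em node} assigns admissible modes to an initial segment of $I_0$, and its children assign a mode to one more point. For a complete classification $\g q$, we set $\underline J(v)=E(\g q)$. For any other node, we minimize $\Phi$ under \eqref{eq:sdp}, with $\g s_{ij}=\g s_0$ whenever $v$ assigns $j$ to $i$. We take for $\underline J(v)$ a lower bound within $J(\g c)/N^2$ of this minimum. This is a semidefinite program in the Gram matrix of the vectors. Once the assigned points, the zero vectors and one vector per free point are eliminated, its feasible set is bounded, and uniformly random admissible modes give an interior point at inverse polynomial distance from the boundary. The ellipsoid method therefore solves it in time polynomial in its size and in the logarithm of the relative accuracy.

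The following expansion is used only in the analysis. We write $\g q^{ij}$ for $\g q$ with $q_i$ replaced by $j$.

\begin{lemma}\label{lem:expand}
Let $\g q$ be admissible, let $\g s$ satisfy \eqref{eq:sdp}, and let $\g t_{ij}=\g s_{ij}-\I{q_i=j}\g s_0$. Then
\[
\Phi(\g s)=\underline E(\g q)+\sum_{i\in I_0}\sum_{j\in\Q_i\setminus\{q_i\}}\big(\underline E(\g q^{ij})-\underline E(\g q)\big)\pi_{ij}-\Psi(\g t).
\]
Moreover, $\|\g t_{iq_i}\|^2=\sum_{j\neq q_i}\pi_{ij}$ and $|\g t_{ij}^T\g t_{lj}|\leq\|\g t_{ij}\|^2$ for all $i,l,j$.
\end{lemma}
\begin{proof}
The quantity $\Phi(\g s)+\Psi(\g t)$ is an affine function of the $\pi_{ij}$, $j\neq q_i$. Its coefficients are found by evaluating it at $\g q$ and at the $\g q^{ij}$, where $\Psi(\g t)=0$. Next, $\g t_{iq_i}=-\sum_{j\neq q_i}\g s_{ij}$, so each $\g t_{ij}$ is, up to sign, a sum of some of the $\g s_{ik}$. As all products in \eqref{eq:sdp} are nonnegative, $|\g t_{ij}^T\g t_{lj}|\leq|\g t_{ij}^T\g s_0|=\|\g t_{ij}\|^2$.
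\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:exact}
For every data set and every $TOL\geq0$, Algorithm~\ref{alg} terminates and returns $\g w$ with $J(\g w)-J^*\leq TOL\cdot J(\g w)$.
\end{theorem}
\begin{proof}
The safeguards are exact. Otherwise, let $\g w^*$ be a global minimizer in the final enclosure. By \eqref{eq:test} and $\g f_j(\g w^*)=\g0$, we have $J(\g c)\leq J(\g c,\g q(\g w^*))\leq J^*+2nNr^2$, which justifies the early exit. During the search, the list always contains $\g q(\g w^*)$ or one of its ancestors, whose bound is at most $J^*$ by Lemma~\ref{lem:quad}. Thus every removed node has $\underline J(v)\leq J^*$. The tree is finite, so a complete classification is eventually removed, and it is optimal.
\end{proof}

\section{Average time complexity}
\label{sec:average}

We now fix $n\geq2$, $\alpha>0$ and $\kappa\geq1$, and consider the following data.

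\begin{assumption}\label{ass:model}
The outputs are $y_i=\g\theta_{m_i}^T\g x_i+\sigma\xi_i$, where $\sigma>0$ and the $(\g x_i,\xi_i)$ are independent standard Gaussian vectors of $\R^{d+1}$. The mode sequence $(m_i)$ is fixed and arbitrary, except that each mode $j$ occurs $N_j\geq\alpha N$ times. With $\Delta=\min_{j\neq k}\|\g\theta_j-\g\theta_k\|$, we have $\|\g\theta\|\leq\kappa\Delta$.
\end{assumption}

\begin{assumption}\label{ass:size}
$N\geq d^{6n}$ and $\rho=\sigma/\Delta\leq L^{-5}$.
\end{assumption}

The algorithm knows none of $\g\theta,\sigma,\alpha,\kappa$. It commutes with a rescaling of the outputs, so we take $\sigma=1$ and $\Delta=1/\rho$. The letter $C$ denotes constants that depend only on $(n,\alpha,\kappa)$, and $N$ is assumed larger than such a constant. We set $\nu=\rho^2d$, $\eta=\rho+N^{-1/4}$ and
\[
r_{\min}=\frac{d^{3/2}L^4}N,\qquad K=d^2L^5,\qquad\delta=\frac{d^3L^7}N,\qquad\varepsilon=\frac{d^{7/2}L^8}N .
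\]
Since $d\leq N^{1/12}$,
\begin{equation}\label{eq:small}
K^2\varepsilon^2L=o(1/N),\qquad\eta^2d\leq2\nu+1 .
\end{equation}
We write $\g x_i=\g x_i^\parallel+\g x_i^\perp$, where $\g x_i^\parallel=\g P\g x_i$ is the projection on the span of the $\g\theta_j$.

Three standard facts will be used.
\begin{itemize}
\item[(F1)] A polynomial $p$ of degree $k$ in Gaussian variables satisfies $\E p^4\leq9^k\gn p^4$ \cite[Theorem~5.10]{Janson97}. For bounded degrees, this gives $\gn{pp'}\leq C\gn p\gn{p'}$ and, by the Paley--Zygmund inequality, $\Pr(|p|\geq\gn p/2)\geq1/C$. The Hermite expansion shows that $\E\|\nabla p\|^2\leq k\gn p^2$, and that setting one variable to zero multiplies $\gn p$ by at most $C$.
\item[(F2)] An $a\times b$ standard Gaussian matrix has norm above $\sqrt a+\sqrt b+t$ with probability at most $e^{-t^2/2}$ \cite[Theorem~II.13]{DS01}.
\item[(F3)] Consider $N'\leq N$ i.i.d.\ points and a class of sets of VC dimension $V$. With probability at least $1-1/N$, every set $S$ of the class contains at most $2N'\Pr(S)+CVL$ points \cite[Theorem~5.1]{BBL05}.
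\end{itemize}

\subsection{Typical data}

Let $U$ be the set of $i$ such that $|(\g\theta_{m_i}-\g\theta_j)^T\g x_i|\leq2|\xi_i|+4$ for some $j\neq m_i$. Thus
\begin{equation}\label{eq:outU}
|e_i(\g\theta_j)|>|\xi_i|+4\qquad\text{for }i\notin U,\ j\neq m_i .
\end{equation}

\begin{lemma}\label{lem:typical}
The event $\Ev_0$ on which the following properties hold has probability at least $1-CN^{-1/3}$.
\begin{itemize}
\item[(a)] For all $j$ and all $p$ of degree at most $2n$, $\frac12\gn p^2\leq\frac1{N_j}\sum_{m_i=j}p(\g x_i,\xi_i)^2\leq2\gn p^2$.
\item[(b)] For all $S$, $\|\g X_S\|^2\leq C(d+|S|L)$. For all $i\neq l$, $|\xi_i|+\|\g x_i^\parallel\|\leq C\sqrt L$ and $|\g x_i^T\g x_l|\leq CL\sqrt d$.
\item[(c)] If $\|\g w-\g\theta\|\leq\sqrt L$ and $t\geq0$, at most $CL(\rho Nt+d)$ points have $\gamma_i(\g w)\leq t$.
\item[(d)] The quantities $|U|$, $\|\g X_U\|^2$, $\|\sum_{m_i=j}\g x_i\g x_i^T-N_j\g I\|$ and $\|\sum_{m_i=j}\xi_i\g x_i\|$ are at most $C\eta N$.
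\end{itemize}
\end{lemma}
\begin{proof}
(a) The empirical Gram matrix of the Hermite basis has mean $\g I$ and at most $Cd^{4n}$ entries, each of variance at most $C/N$ by (F1). Apply Chebyshev's inequality in Frobenius norm.

(b) This follows from (F2), Gaussian tails and union bounds.

(c) Fix $\g w$. For $j\neq k$, let $u=e_i(\g w_j)-e_i(\g w_k)$ and $u'=e_i(\g w_j)+e_i(\g w_k)$. The variable $u$ depends only on $\g x_i$ and has density at most $C\rho$. Given $\g x_i$, $u'$ has density at most $1$. If $j,k$ are the two best modes, then $\{|u|,|u'|\}=\{\gamma_i,2b_i+\gamma_i\}$. So $\gamma_i\leq t$ implies either $|u|\leq2t$, or $|u'|\leq t$ and $|u|\leq4b_i$. Also $b_i\leq|e_i(\g w_{m_i})|\leq CL$ except with probability $1/N$. Hence $\Pr(\gamma_i\leq t)\leq CL\rho t+1/N$. The sets $\{\gamma\leq t\}$ are Boolean combinations of a bounded number of halfspaces, so their VC dimension is at most $Cd$. Apply (F3) to each mode.

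(d) Conditioning a standard Gaussian vector on a symmetric slab reduces its covariance. Therefore $\Pr(i\in U)\leq C\rho$ and $\|\E\,\g x_i\g x_i^T\I{i\in U}\|\leq C\rho$. By Chebyshev's inequality, each of the four sums is within $N^{3/4}$ of its mean, except with probability $Cd^2/\sqrt N$.
\end{proof}

On $\Ev_0$, condition \eqref{eq:test} holds, $\|\g x_i\|\leq C\sqrt{dL}$ and $\delta\|\g x_i\|\leq\varepsilon$.

\subsection{Size of the enclosures}

\begin{lemma}\label{lem:guess}
On $\Ev_0$, the initial guess satisfies $J(\g c)\leq CN$.
\end{lemma}
\begin{proof}
In this proof only, rescale so that $\Delta=1$ and $\sigma=\rho$. Let $p_\theta=\prod_j(y-\g\theta_j^T\g x)$ and $p=\hat p-p_\theta=\sum_{a<n}p_a(\g x)y^a$. By the optimality of $\hat p$, Lemma~\ref{lem:typical}(a) and (F1),
\[
\sum_ip(\g x_i,y_i)^2\leq4\sum_ip_\theta(\g x_i,y_i)^2\leq C\rho^2N .
\]
By (a) again, $\gn{p(\g x,\g\theta_k^T\g x+\rho\xi)}\leq C\rho$, and thus $\gn{p(\g x,\g\theta_k^T\g x)}\leq C\rho$ for every $k$.

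Let $\g x$ be Gaussian. With a probability that tends to one as $C$ grows, the $n$ nodes $\g\theta_k^T\g x$ are bounded by $C$ and $1/C$ apart, and $|p(\g x,\cdot)|\leq C\rho$ at each of them. Lagrange interpolation then bounds all $|p_a(\g x)|$ by a constant times $\rho$. By the Paley--Zygmund bound in (F1), $\gn{p_a}\leq C\rho$.

It follows from (F1) that, at $y=\g\theta_k^T\g x+\rho\xi$,
\[
\nabla\hat p=\psi(\g x)\,(-\g\theta_k,1)+\g\zeta(\g x,\xi),\qquad\psi(\g x)=\prod_{j\neq k}(\g\theta_k-\g\theta_j)^T\g x,\qquad\E\|\g\zeta\|^2\leq C\rho^2 .
\]
As in Lemma~\ref{lem:enclose}, $\gn\psi^2\geq4^{-n}$. Applying (a) to $\psi$ and to each entry of $\g\zeta$, we find a point of mode $k$ at which $\|\g\zeta\|<C\rho|\psi|$. Its candidate is within $C\rho$ of $\g\theta_k$. By (a), these $n$ candidates have cost at most $C\rho^2N$, which is $CN$ in the original scale.
\end{proof}

\begin{lemma}\label{lem:radius}
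On $\Ev_0$, all tests of Sect.~\ref{sec:init} succeed. Up to the numbering of their modes, all global minimizers and all successive centers $\g c$ are within $C$ of $\g\theta$. The final enclosure satisfies $r\leq r_{\min}$ and $N/C\leq J(\g c)\leq CN$. Finally, if a global minimizer $\g w^*$ and a vector $\g w$ are both within $C$ of $\g\theta$, then
\begin{equation}\label{eq:errorbound}
\|\g w-\g w^*\|\leq r_{\min}+\frac8{\alpha N}\max_j\|\g f_j(\g w)\| .
\end{equation}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:enclose} with $(\g\theta,\g m)$ in place of $(\g c,\g q)$. As $\mu(\g m)\geq\alpha/2$, $J(\g\theta,\g m)\leq2N$ and $\Delta\geq L^5$, every $\g w$ of cost at most $CN$ is within a constant of $\g\theta$, up to permutation. This covers the global minimizers and the initial guess.

Consider any $\g c$ within a constant of $\g\theta$. If $q_i(\g c)\neq m_i$, then $i\in U$, or $\gamma_i(\g\theta)\leq L$, or $|(\g c_j-\g\theta_j)^T\g x_i|>L/2$ for some $j$. By (d), (c) and (a) respectively, these points form a set $S$ of size $o(N)$. For $p$ of degree at most $n$, (a) and (F1) give $\sum_Sp^2\leq(|S|\sum_ip^4)^{1/2}=o(N)\gn p^2$. Hence
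\[
\sum_{i:q_i(\g c)=m_i=j}p(\g x_i,\xi_i)^2\geq\frac{\alpha N}4\gn p^2 .
\]
So $\mu(\g q(\g c))\geq\alpha/4$, $\g G_j(\g c)\succeq\frac{\alpha N}4\g I$ and $J(\g c)\geq\alpha N/4$, while $J(\g c)\leq CN$ by (a). In particular, the initial radius is at most $C$ and the tests succeed.

Now let $r_{\min}\leq r\leq C$. By (b), for a unit vector $\g u$, the $k$th largest $(\g u^T\g x_i)^2$ is at most $C(d/k+L)$. Thus $\sum_{i\in S}|\g u^T\g x_i|^3\leq C(d^{3/2}+L^{3/2}|S|)$ for every $S$. We also have $b_i(\g c)+rL\leq CL+\max_j|(\g c_j-\g\theta_j)^T\g x_i|$. With H\"older's inequality and (c), this gives
\[
\Big\|\sum_{i:\gamma_i(\g c)\leq t}(b_i(\g c)+rL)\tilde{\g x}_i\tilde{\g x}_i^T\Big\|\leq CL^{7/2}\big(d^{3/2}+N\min\{L^{-5}t,1\}\big).
\]
Integrate against $dt/(t+r)^2$ over $t\geq0$. The matrix in the definition of $R$ then has norm at most $CL^{7/2}(d^{3/2}/r+NL^{-4})$, whence
\[
R(\g c,r)\leq CNr/\sqrt L\leq\alpha Nr/8 .
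\]
Therefore $r^+\leq r/2$ as long as $r\geq r_{\min}$. The radius never increases, and each center is within $r$ of a minimizer close to $\g\theta$, so this applies at every step and the final radius is at most $r_{\min}$. For \eqref{eq:errorbound}, apply Lemma~\ref{lem:contract} with center $\g w^*$ and $r=\|\g w-\g w^*\|$, when this exceeds $r_{\min}$.
\end{proof}

On $\Ev_0$, let $\g w^*$ be the lexicographically first of the finitely many global minimizers close to $\g\theta$, and let $\g q^*=\g q(\g w^*)$. We number the modes of $\g c$ as those of $\g\theta$, so that $\|\g w^*-\g c\|\leq r$.

\begin{lemma}\label{lem:stable}
If two data sets in $\Ev_0$ differ in at most $K$ points, their minimizers $\g w^*$ are within $\delta$ of each other. Moreover, the event
\[
\Ev=\Ev_0\cap\Big\{\max_{i,j}|(\g w_j^*-\g\theta_j)^T\g x_i|\leq1\Big\}
\]
has probability at least $1-CN^{-1/3}$.
\end{lemma}
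\begin{proof}
For $\g w$ within $C$ of $\g\theta$, each point contributes at most $CdL$ to $\g f_j(\g w)$. So the minimizer for one data set has $\|\g f_j\|\leq CKdL$ for the other, and \eqref{eq:errorbound} gives the first claim.

By \eqref{eq:outU}, $\g f_j(\g\theta)=\sum_{m_i=j}\xi_i\g x_i+\sum_{i\in U}a_i\g x_i$ with $|a_i|\leq|\xi_i|$. By (b) and (d), its norm is at most $C\eta N\sqrt L$, and \eqref{eq:errorbound} gives $\|\g w^*-\g\theta\|\leq L^{-2}$ on $\Ev_0$.

Fix all points but the $i$th. If some value of that point realizes $\Ev_0$, choose one and call $\bar{\g w}$ the corresponding minimizer. For every value realizing $\Ev_0$,
\[
|(\g w_j^*-\g\theta_j)^T\g x_i|\leq\varepsilon+|(\bar{\g w}_j-\g\theta_j)^T\g x_i| .
\]
The last term exceeds $1/2$ with conditional probability at most $2e^{-L^4/8}$. A union bound concludes.
\end{proof}

\subsection{Near ties}

We work on $\Ev$. The {\em near ties} are the pairs in
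\[
\Pa=\{(i,j):j\neq q_i^*,\ |e_i(\g w_j^*)|\leq b_i(\g w^*)+K/N\},
\]
and $A$ is the set of points $i$ occurring in $\Pa$. To a near tie we attach a switching cost and a weight,
\[
h_{ij}=E\big((\g q^*)^{ij}\big)-J^*,\qquad\omega_{ij}=z_{ij}+z_{ij}^2,\quad\text{where }z_{ij}=|e_i(\g w_j^*)|+\varepsilon .
\]
These objects depend only on the data, not on the algorithm. They satisfy $0\leq h_{ij}\leq\omega_{ij}$ and $z_{ij}\leq|\xi_i|+2\leq C\sqrt L$.

\begin{lemma}\label{lem:ties}
On $\Ev$, the following hold.
\begin{itemize}
\item[(i)] $I_0\subseteq A\subseteq U$, $|A|\leq K$, and $(i,j)\in\Pa$ whenever $j\in\Q_i\setminus\{q_i^*\}$.
\item[(ii)] Each $\g H_j$ is invertible and $\|\g H_j^{-1}-\g I/N_j\|\leq C\eta/N$.
\item[(iii)] The vector $\hat{\g w}$ and the least squares fit of each $(\g q^*)^{ij}$, $(i,j)\in\Pa$, are within $\delta$ of $\g w^*$. In particular, $|\hat e_{ij}|,|\hat e_{iq_i^*}|\leq z_{ij}$ on $\Pa$.
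\item[(iv)] $0\leq E(\g q)-\underline E(\g q)\leq K\varepsilon^2$ for admissible $\g q$.
\end{itemize}
\end{lemma}
\begin{proof}
If $j\in\Q_i$, then $|e_i(\g w_j^*)|\leq b_i(\g w^*)+4r_{\min}\|\g x_i\|$, and the last term is at most $K/N$. By \eqref{eq:outU}, points outside $U$ have $q_i^*=m_i$ and $\gamma_i(\g w^*)>2$. By (c), $|A|\leq CL(\rho K+d)\leq K$. This proves (i).

All classes involved in (ii) and (iii) coincide with the true classes outside $U$. By (d), their Gram matrices are within $C\eta N$ of $N_j\g I$, which gives (ii). They differ from the classes of $\g q^*$ by at most $K$ points, with residuals at most $C\sqrt L$. By the normal equations, the fits are within $CKL\sqrt d/N\leq\delta$ of $\g w^*$. The same bound holds for $\|\g H_j^{-1}\g g_j\|$, so Lemma~\ref{lem:quad} gives (iv).
\end{proof}

The next lemma shows that small switching costs are no more frequent than if they were independent, even given the components $\g X^\perp=(\g x_i^\perp)_{i\leq N}$ that carry most of the interactions $M^j_{il}$. For $\tau,t\geq0$, let
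\[
W_i=\sum_{j:(i,j)\in\Pa}e^{\omega_{ij}/32}\,\I{h_{ij}\leq\tau\omega_{ij}+t}.
\]

\begin{lemma}\label{lem:iso}
For every fixed $T\subseteq\{1,\dots,N\}$,
\[
\E\Big[\I\Ev\prod_{i\in T}W_i\ \Big|\ \g X^\perp\Big]\leq\big(C\rho\,(\tau+Lt+1/N)\big)^{|T|}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:ties}(i), we may assume $|T|\leq K$. Fix $\g X^\perp$ and all points outside $T$. The remaining variables are the independent standard Gaussian vectors $\g v_i=(\g x_i^\parallel,\xi_i)$, $i\in T$. At the price of a factor $n^{2|T|}$, fix also modes $j_i\neq k_i$. Let $\Omega$ be the set of $(\g v_i)_{i\in T}$ for which $\Ev$ holds and
\[
q_i^*=k_i,\qquad(i,j_i)\in\Pa,\qquad h_{ij_i}\leq\tau\omega_{ij_i}+t\qquad\text{for all }i\in T .
\]
We must bound the Gaussian integral of $\prod_ie^{\omega_{ij_i}/32}$ over $\Omega$. Assume $\Omega\neq\emptyset$ and let $\bar{\g w}$ be the minimizer for one of its elements. By Lemma~\ref{lem:stable}, $\|\g w^*-\bar{\g w}\|\leq\delta$ throughout $\Omega$.

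\medskip\noindent{\em Coordinates.}
Let $a_i^+=e_i(\bar{\g w}_{j_i})$ and $a_i^-=e_i(\bar{\g w}_{k_i})$. The map $\g v_i\mapsto(a_i^+,a_i^-)$ is affine, and its linear part has rows $(\g P(\g\theta_{m_i}-\bar{\g w}_j),1)$, $j\in\{j_i,k_i\}$. The difference of the rows has norm at least $\Delta/2$ and a zero last entry, so they span an area of at least $\Delta/2$. Their norms are at most $C\Delta$, so the smaller singular value is at least $1/C$.

We describe $\g v_i$ by its projection $\g v_i^0$ on the kernel and by the polar coordinates $(r_i,\phi_i)$ of $(a_i^+,a_i^-)$. On $\Omega$, $|a_i^\pm|\leq z_{ij_i}\leq|\xi_i|+2$, so both $\omega_{ij_i}$ and $r_i^2$ are at most $4\|\g v_i\|^2+17$. Hence, on $\Omega$,
\begin{equation}\label{eq:density}
e^{\omega_{ij_i}/32}\,e^{-\|\g v_i\|^2/2}\,d\g v_i\ \leq\ C\rho\,e^{-r_i^2/32}\,e^{-\|\g v_i^0\|^2/4}\,r_i\,dr_i\,d\phi_i\,d\g v_i^0 .
\end{equation}

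\medskip\noindent{\em Exchange argument.}
Fix $\g v_i^0$, $r_i$ and the quadrant of $\phi_i$ for all $i\in T$. Let $Z,Z'$ be two data sets in this section of $\Omega$. The definition of $\Pa$ gives $\big||a_i^+|-|a_i^-|\big|\leq3\varepsilon$, so both $|a_i^\pm|$ are within $3\varepsilon$ of $r_i/\sqrt2$. Thus $a_i^\pm$ and $\g x_i$ change by at most $C\varepsilon$ between $Z$ and $Z'$.

Let $D(\g w,\g q)=J_{Z'}(\g w,\g q)-J_Z(\g w,\g q)$, which is a sum over $T$. If $\|\g w-\bar{\g w}\|\leq2\delta$ and $q_l\in\{j_l,k_l\}$ for $l\in T$, then
\begin{equation}\label{eq:D}
|D(\g w,\g q)-D(\bar{\g w},\g q)|\leq CK\varepsilon^2 .
\end{equation}
Indeed, let $a=e_l(\bar{\g w}_{q_l})$ and $u=(\g w_{q_l}-\bar{\g w}_{q_l})^T\g x_l$ in $Z$, and let $a',u'$ be their values in $Z'$. Point $l$ contributes $2(a-a')u'+2a(u-u')+u'^2-u^2$. Here $|u|,|u'|\leq2\varepsilon$, $|a-a'|\leq C\varepsilon$ and $|a(u-u')|\leq C\sqrt L\,\delta\varepsilon\leq C\varepsilon^2$.

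Now fix $i\in T$. Let $(\g w',\g q')$ be the optimal pair for $Z'$. Let $\tilde{\g q}$ be the optimal classification for $Z$ with point $i$ moved to $j_i$, and let $\tilde{\g w}$ be its fit on $Z$. Then
\[
J_{Z'}(\g w',\g q')\leq J_{Z'}(\tilde{\g w},\tilde{\g q}),\qquad J_Z(\tilde{\g w},\tilde{\g q})\leq J_Z(\g w',\g q')+h_{ij_i}(Z),
\]
so $D(\g w',\g q')-D(\tilde{\g w},\tilde{\g q})\leq h_{ij_i}(Z)$. By Lemma~\ref{lem:ties}(iii), \eqref{eq:D} applies to both pairs. Within $T$, the classifications $\g q'$ and $\tilde{\g q}$ differ only at $i$. Since $(a_i^+)^2-(a_i^-)^2=r_i^2\cos2\phi_i$, we obtain
\[
r_i^2\big(\cos2\phi_i(Z)-\cos2\phi_i(Z')\big)\leq\tau\omega_{ij_i}(Z)+t',\qquad t'=t+CK\varepsilon^2,
\]
and the same with $Z$ and $Z'$ exchanged.

If $r_i\geq9\varepsilon$, then $z_{ij_i}\leq r_i+2\varepsilon\leq2r_i$ and $|\cos2\phi_i|\leq3\sqrt2\,\varepsilon/r_i\leq1/2$. In that range and within a quadrant, $\cos2\phi$ is monotone with slope at least $1$ in absolute value. Hence, over the whole section, $\phi_i$ stays in an interval of length $4\tau(1+1/r_i)+t'/r_i^2$.

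\medskip\noindent{\em Integration.}
Each section thus lies in a product of intervals, the $i$th of which has a length depending only on $r_i$. Integrating \eqref{eq:density}, each $i\in T$ contributes a factor of at most
\[
C\rho\left(\varepsilon^2+\int_{9\varepsilon}^\infty\Big(\tau r+\tau+\frac{t'}r\Big)e^{-r^2/32}\,dr\right)\leq C\rho\,(\tau+Lt+LK\varepsilon^2).
\]
We conclude with \eqref{eq:small}.
\end{proof}

\subsection{Tightness of the lower bounds}

Let $C_1\geq1$ be a constant to be chosen; until then, the constants $C$ do not depend on it. For integers $\ell\geq0$, set
\[
\ell_0=\lceil3\log_2(\nu+L)\rceil,\qquad\beta=C_1\nu\ell_0+\sqrt L,\qquad\beta_\ell=2^\ell\beta,\qquad\lambda=\frac\beta{\rho N},
\]
\[
A_\ell=\{i:\ h_{ij}\leq2^\ell\lambda\,\omega_{ij}\text{ for some }(i,j)\in\Pa\}.
\]

\begin{lemma}\label{lem:counts}
With probability at least $1-Ce^{-\sqrt L}$, the event $\Ev$ holds and, for all $\ell\geq0$:
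\begin{itemize}
\item[(i)] $\sum_{(i,j)\in\Pa}(1+\omega_{ij})\I{h_{ij}\leq2^\ell\lambda\omega_{ij}}\leq C\beta_\ell$, and in particular $|A_\ell|\leq C\beta_\ell$;
\item[(ii)] at most $C\beta_\ell\sqrt L$ near ties have $h_{ij}\leq2^\ell\lambda/\sqrt L$;
\item[(iii)] $\|\g X_S^\perp(\g X_{S'}^\perp)^T\|\leq C\sqrt{\beta_\ell}\,\|\g X_{S'}^\perp\|$ for all disjoint $S,S'\subseteq A_\ell$.
\end{itemize}
\end{lemma}
\begin{proof}
Summing Lemma~\ref{lem:iso} over all $T$ gives
\[
\E\Big[\I\Ev\prod_i(1+W_i)\Big]\leq\exp\big(C\rho N(\tau+Lt)+C\big).
\]
Moreover, $\sum_j(1+\omega_{ij})\I{h_{ij}\leq\tau\omega_{ij}+t}\leq C\log(1+W_i)$. Apply Markov's inequality with $(\tau,t)=(2^\ell\lambda,0)$ and with $(\tau,t)=(0,2^\ell\lambda/\sqrt L)$. This shows that (i) and (ii) each fail on a part of $\Ev$ of probability at most $e^{-\beta_\ell}$.

For (iii), fix disjoint $S,S'$ of sizes at most $C\beta_\ell$, which suffices by (i). Condition on $\g X_{S'}^\perp$ and project the rows of $\g X_S^\perp$ on its row space. By (F2), for large $C'$, the inequality with constant $C'$ fails with probability at most $e^{-C'^2\beta_\ell/8}$. This event depends only on $\g X^\perp$. Given $\g X^\perp$, Lemma~\ref{lem:iso} bounds the probability that $\Ev$ holds and $S\cup S'\subseteq A_\ell$ by $(C\beta_\ell/N)^{|S|+|S'|}$. These bounds sum to at most $e^{2C\beta_\ell}$ over all disjoint $S,S'$. For large $C'$, the total is at most $e^{-\beta_\ell}$. Finally, sum over $\ell$ and use Lemma~\ref{lem:stable}.
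\end{proof}

\begin{lemma}\label{lem:tight}
If $C_1$ is large enough, then on the event of Lemma~\ref{lem:counts} every $\g s$ satisfying \eqref{eq:sdp} has
\[
\Phi(\g s)\geq J^*+\frac12\sum_{i\in I_0}\sum_{j\in\Q_i\setminus\{q_i^*\}}h_{ij}\pi_{ij}-C\lambda\beta .
\]
\end{lemma}
\begin{proof}
Sums over $(i,j)$ range as in the statement. By Lemma~\ref{lem:expand} at $\g q^*$, Lemma~\ref{lem:ties}(iv) and \eqref{eq:small},
\begin{equation}\label{eq:start}
\Phi(\g s)\geq J^*+\sum_{(i,j)}h_{ij}\pi_{ij}-\Psi(\g t)-1/N .
\end{equation}
The {\em level} $\ell(i)$ of $i\in I_0$ is the smallest $\ell$ with $i\in A_\ell$, and we put $\lambda_i=2^{\ell(i)}\lambda$. There are at most $CL$ levels, because $h_{ij}\leq\omega_{ij}$ and $\lambda\geq1/N$. Fix a mode $j$. We split its terms in $\Psi(\g t)$ according to the levels of $i$ and $l$.

\medskip\noindent{\em Levels at most $\ell_0$ apart.}
Let $\ell'\leq\ell$, and let $S\subseteq A_\ell$ and $S'\subseteq A_{\ell'}$ be disjoint. We replace $\g H_j^{-1}$ by $\g I/N_j$ using Lemma~\ref{lem:ties}(ii), and separate the components $\g x^\perp$ and $\g x^\parallel$. Lemmas~\ref{lem:counts} and~\ref{lem:typical}(b) give
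\[
\|\g X_S\g H_j^{-1}\g X_{S'}^T\|\leq\frac CN\Big(\sqrt{\beta_\ell}\,\|\g X_{S'}\|+L\sqrt{\beta_\ell\beta_{\ell'}}+\eta\|\g X_S\|\|\g X_{S'}\|\Big)
\leq\frac{C\sqrt{\beta_\ell}}N\Big(\sqrt d+L\sqrt{\beta_{\ell'}}\Big),
\]
where we used $\eta^2\|\g X_S\|^2\leq C\eta^2(d+\beta_\ell L)\leq C\beta_\ell$, from \eqref{eq:small}.

This bounds the block of $(M^j_{il})_{i\neq l}$ between two distinct levels. It also bounds the block within one level, up to a factor $4$. Indeed, a matrix with zero diagonal is $4$ times the average of its restrictions to $S\times S^c$ over all subsets $S$. After dividing the entries by $\sqrt{\lambda_i\lambda_l}$, the block $(\ell,\ell')$ has norm at most $C(\sqrt{\nu/\beta_{\ell'}}+\rho L)$. The squared norms of the blocks with $|\ell-\ell'|\leq\ell_0$ therefore sum to at most
\[
C(\ell_0\nu/\beta+\rho^2L^4)\leq C(1/C_1+L^{-6}).
\]
We choose $C_1$ so that this is at most $1/64$. The corresponding terms of $\Psi(\g t)$ then total at most $\frac18\sum_i\lambda_i\hat e_{ij}^2\|\g t_{ij}\|^2$.

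\medskip\noindent{\em Levels more than $\ell_0$ apart.}
We charge each term to its point $i$ of higher level, using $|\g t_{ij}^T\g t_{lj}|\leq\|\g t_{ij}\|^2$. Given $i$, there are at most $C2^{-\ell_0}\rho N\lambda_i$ possible points $l$. For each of them, $|\hat e_{lj}|\leq C\sqrt L$ unless $\g t_{lj}=\g0$. Lemmas~\ref{lem:typical}(b) and~\ref{lem:ties}(ii) give $|M^j_{il}|\leq CL\sqrt d\,(1+\sqrt\nu)/N$. So the charge to $i$ is at most
\[
C2^{-\ell_0}L^{3/2}(1+\nu)\,\lambda_i|\hat e_{ij}|\|\g t_{ij}\|^2\leq\tfrac18\lambda_i|\hat e_{ij}|\|\g t_{ij}\|^2 .
\]

\medskip\noindent{\em Conclusion.}
Sum both parts over $j$. Lemmas~\ref{lem:expand} and~\ref{lem:ties}(iii) yield
\[
\Psi(\g t)\leq\frac14\sum_{(i,j)}\lambda_i\omega_{ij}\pi_{ij}.
\]
If $h_{ij}>\lambda\omega_{ij}$, then $\lambda_i\omega_{ij}\leq2h_{ij}$ by the definition of the levels. The other pairs have $\lambda_i=\lambda$ and contribute at most $C\lambda\beta$ by Lemma~\ref{lem:counts}(i). Insert this in \eqref{eq:start} and note that $1/N\leq\lambda\beta$.
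\end{proof}

\subsection{Convergence in polynomial time}

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{ass:model}--\ref{ass:size}, there is a constant $C=C(n,\alpha,\kappa)$ such that the following hold with probability at least $1-Ce^{-\sqrt{\log N}}$.
\begin{itemize}
\item[(i)] With $TOL=0$, Algorithm~\ref{alg} returns an exact global minimizer of $J$ over $\R^{nd}$ in time at most
\[
N^C\exp\Big(C\nu\sqrt{\log N}\,\log(\nu+\log N)\Big),\qquad\nu=d\sigma^2/\Delta^2 .
\]
In particular, the time is polynomial, with a degree independent of $d$, when $\nu\leq(\log N)^{1/3}$.
\item[(ii)] With $TOL\geq Cd^3(\log N)^8/N^2$, it stops in time $N^C$ without branching, for any $\nu$.
\end{itemize}
\end{theorem}
\begin{proof}
Enlarging $C$ takes care of small $N$. We work on the event of Lemma~\ref{lem:counts}. By Lemmas~\ref{lem:radius} and~\ref{lem:ties}, no safeguard is triggered, and the enclosures are computed in time $N^C$. The final one has $2nNr^2/J(\g c)\leq Cr_{\min}^2$, which proves (ii).

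Each semidefinite program takes time $N^C$, since its coefficients are at most $N^C$ and its accuracy is of order $1/N$. It remains to count the nodes that are branched on. Let $v$ be such a node, and let $T\subseteq\Pa$ be the set of its assignments $(i,j)$ with $j\neq q_i^*$. The node is determined by $T$ and by its depth, which is at most $K$. The proof of Theorem~\ref{thm:exact} shows that $\underline J(v)\leq J^*$. So some $\g s$ with $\pi_{ij}=1$ on $T$ has $\Phi(\g s)\leq J^*+C/N$, and Lemma~\ref{lem:tight} gives the knapsack constraint
\[
\sum_{(i,j)\in T}h_{ij}\leq C\lambda\beta .
\]
With $t=\lambda/\sqrt L$, the number of such sets $T$ is at most
\[
e^{C\lambda\beta/t}\prod_{(i,j)\in\Pa}\big(1+e^{-h_{ij}/t}\big)\leq\exp\Big(C\beta\sqrt L+\sum_{(i,j)\in\Pa}e^{-h_{ij}/t}\Big).
\]
By Lemma~\ref{lem:counts}(ii), the last sum is at most $C\beta\sqrt L\,\big(1+\sum_{\ell\geq1}2^\ell e^{-2^{\ell-1}}\big)\leq C\beta\sqrt L$. Since $\beta\sqrt L=C_1\nu\ell_0\sqrt L+L$, this proves (i).
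\end{proof}

\begin{remark}
If $\sigma/\Delta>L^{-5}$, the enumeration of \cite{Lauer16} takes time $N^{O(d)}\leq\exp(O(\nu L^{11}))$. Running it in parallel with Algorithm~\ref{alg} removes the condition on the noise. At every noise level, the exact optimum is then obtained in time $N^C\exp(C\nu\log^{11}N)$, with the probability of Theorem~\ref{thm:main}.
\end{remark}

\subsection{Comparison with box splitting}

The algorithm of \cite{Lauer18} bisects a longest side of a box of parameters, and then tightens the first coordinates to keep the modes ordered. Its lower bounds \cite[Lemmas~2 and~4]{Lauer18} use the smallest error that each point can have in the box, and least squares fits on the points whose mode is constant in the box.

\begin{proposition}\label{prop:boxes}
Under Assumptions~\ref{ass:model}--\ref{ass:size}, let $d\to\infty$ with $\log N=o(d)$. With probability tending to one, the algorithm of \cite{Lauer18}, started from a box $[-B,B]^{nd}$ containing $\g\theta$ with any $TOL<1$, performs at least $2^{\lfloor d/2\rfloor}$ iterations.
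\end{proposition}
\begin{proof}
We have $\|\g\theta\|\leq B\sqrt d$ and $\sigma\leq\Delta\leq2B\sqrt d$. With probability tending to one, $J^*>0$, all $|y_i|\leq CB\sqrt{dL}$, and, by Hoeffding's inequality, each $\g x_i$ has at least $3d/4$ entries larger than $0.1$ in magnitude.

In a box of depth at most $d/2$, every side contains $0$, and every mode still has at least $d/2-1$ sides equal to $[-B,B]$. So $\g w_j^T\g x_i$ takes all values of magnitude up to $0.1B(d/4-1)$, including $y_i$. Every mode can thus fit any given point exactly, no point has a constant mode, and the lower bound is $0$. The relative gap equals $1$ as long as such a box is active, so all of them must be split.
\end{proof}

For instance, draw the $\g\theta_j$ uniformly in $[-5,5]^d$ and the modes uniformly in $\Q$, as in the experiments of \cite{Lauer18}, but with Gaussian regressors. Fix any $\sigma>0$ and let $d\to\infty$ with $d^{6n}\leq N\leq\exp(d^{1/11})$. With probability tending to one, $\Delta$ and $\|\g\theta\|$ are of order $\sqrt d$, both assumptions hold and $\nu$ is bounded. Algorithm~\ref{alg} is then exact in polynomial time, whereas box splitting needs $2^{\lfloor d/2\rfloor}$ iterations to obtain a nonzero lower bound.

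\section{Conclusions}

For a fixed number of modes and Gaussian data, certified global optimization of a switching linear model does not require a small dimension. The exponential part of the running time is controlled by $d\sigma^2/\Delta^2$ instead of $d$, and the answer remains correct on data that do not follow the model.

The result is asymptotic. The sample size $d^{6n}$ and the constants were not optimized, and we make no claim about practical speed. The time bound holds with high probability rather than in expectation. It remains open whether the exponential dependence on $d\sigma^2/\Delta^2$ is necessary, and whether the analysis extends to regressors built from lagged outputs or to bounded-error estimation.

\begin{thebibliography}{99}\small
\bibitem{Awasthi15} P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, R.~Ward. Relax, no need to round: integrality of clustering formulations. arXiv:1408.4045.
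\bibitem{BV06} R.~Beier, B.~V\"ocking. Typical properties of winners and losers in discrete optimization. {\em SIAM J. Comput.}, 35, 2006.
\bibitem{Borst21} S.~Borst, D.~Dadush, S.~Huiberts, S.~Tiwari. On the integrality gap of binary integer programs with Gaussian data. arXiv:2012.08346.
\bibitem{BBL05} S.~Boucheron, O.~Bousquet, G.~Lugosi. Theory of classification: a survey of some recent advances. {\em ESAIM Probab. Stat.}, 9, 2005.
\bibitem{Carbonneau12} R.~A. Carbonneau, G.~Caporossi, P.~Hansen. Extensions to the repetitive branch and bound algorithm for globally optimal clusterwise regression. {\em Comput. Oper. Res.}, 39, 2012.
\bibitem{DS01} K.~R. Davidson, S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In {\em Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
\bibitem{Dey21} S.~S. Dey, Y.~Dubey, M.~Molinaro. Branch-and-bound solves random binary IPs in polytime. arXiv:2007.15192.
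\bibitem{DK20} I.~Diakonikolas, D.~M. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. arXiv:2012.07774.
\bibitem{Ghosh22} A.~Ghosh, A.~Mazumdar, S.~Pal, R.~Sen. On learning mixture of linear regressions in the non-realizable setting. arXiv:2205.13166.
\bibitem{Hand16} P.~Hand, B.~Joshi. A convex program for mixed linear regression with a recovery guarantee for well-separated data. arXiv:1612.06067.
\bibitem{Iguchi17} T.~Iguchi, D.~G. Mixon, J.~Peterson, S.~Villar. Probably certifiably correct $k$-means clustering. arXiv:1509.07983.
\bibitem{Janson97} S.~Janson. {\em Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{KKK19} S.~Karmalkar, A.~Klivans, P.~Kothari. List-decodable linear regression. {\em NeurIPS}, 2019.
\bibitem{Lauer13} F.~Lauer. Estimating the probability of success of a simple algorithm for switched linear regression. {\em Nonlinear Anal. Hybrid Syst.}, 8, 2013.
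\bibitem{Lauer16} F.~Lauer. On the complexity of switching linear regression. arXiv:1510.06920.
\bibitem{Lauer18} F.~Lauer. Global optimization for low-dimensional switching linear regression and bounded-error estimation. arXiv:1707.05533.
\bibitem{MLR26} Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\bibitem{Li18} Y.~Li, Y.~Liang. Learning mixtures of linear regressions with nearly optimal complexity. arXiv:1802.07895.
\bibitem{LS91} L.~Lov\'asz, A.~Schrijver. Cones of matrices and set-functions and 0--1 optimization. {\em SIAM J. Optim.}, 1, 1991.
\bibitem{RY20} P.~Raghavendra, M.~Yau. List decodable learning via sum of squares. {\em SODA}, 2020.
\bibitem{Vidal03} R.~Vidal, S.~Soatto, Y.~Ma, S.~Sastry. An algebraic geometric approach to the identification of a class of linear hybrid systems. {\em IEEE CDC}, 2003.
\end{thebibliography}

\end{document}
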